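# A Short Proof of Linear Convergence for Dai's Algorithms for Projection on an Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai's general hybrid algorithm projects a point on an ellipsoid by combining two stepsizes with nonnegative weights. He proved that the error in the distance decreases Q-linearly if the sum of the weights stays in a fixed interval $[\tau,1]$ with $\tau>0$. We give a short, self-contained proof, based on one supporting hyperplane and one convex combination. On every step covered by the original argument, it yields a better constant. A further short argument treats an arbitrary starting point on the boundary, provided that the first step is defined.

## 1. Introduction

Consider the projection problem

$$\min\ \|x-a\|\quad\text{s.t.}\quad x\in\mathcal E:=\{x\in\mathcal R^n:\ q(x)\le\alpha\},\tag{1.1}$$

where $q(x)=x^TAx+2b^Tx$, the matrix $A$ is symmetric positive definite, and the norm is Euclidean. Lin and Han [6] solve (1.1) by means of balls that touch the boundary of $\mathcal E$ from inside. Dai [3] obtained faster methods by working in 2-dimensional sections of $\mathcal E$. His main theorem [3, Theorem 7] states that a general hybrid algorithm, which contains all these methods, converges linearly.

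The proof in [3], the only one known to us, takes five lemmas. It bounds the decrease in the distance by one angle, and transfers that bound to hybrid steps by a construction with several auxiliary points. It then bounds the error by a second angle, using a curvature estimate and a compactness argument. Finally it compares the two angles. Inside balls also underlie the moving balls method [1], and linear rates on sets with both inner and outer tangent balls are proved by Liu and Grimmer [7] and Pokutta [8, Theorem 6.4]. These works analyze different algorithms.

The present proof needs no angles and no second-order estimate of the error. It rests on two observations. First, the supporting hyperplane at the current iterate puts the optimal distance directly into the estimate for an inside ball step. Second, after a rescaling about $a$, the point at which a hybrid step aims is a convex combination of three feasible points.

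The tools are classical. The inside ball comes from [6]. The bound on its radius and the expansion of the distance to its center appear in [3], and both are derived again below. Bounding the optimal value by a supporting hyperplane is familiar from Frank and Wolfe [4] and Gilbert [5]. The rescaling is the usual argument for the superadditivity of a concave gauge (see [2]). Our contribution is to show that these tools suffice.

Section 2 states the algorithm, Section 3 contains the whole proof, and Section 4 gives some consequences.

## 2. The General Hybrid Projection Algorithm

As in [3], let $q(a)>\alpha$ and $\bar\alpha:=\alpha+b^TA^{-1}b>0$. Write $\Omega(\mathcal E)$ for the boundary of $\mathcal E$, $\mathcal L(y,z)$ for the segment from $y$ to $z$, and $x^*$ for the solution of (1.1).

Start from any $x_0\in\Omega(\mathcal E)$. Given $x_k\in\Omega(\mathcal E)$ with $x_k\ne x^*$, put $u_k=Ax_k+b$, choose a stepsize $\gamma_k$, and let

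$$x_{k+1}=\text{the point of }\ \mathcal L(a,\,x_k-\gamma_ku_k)\cap\mathcal E\ \text{ nearest to }a.\tag{2.1}$$

This point again lies on $\Omega(\mathcal E)$. The step takes place in $\mathcal S_k=x_k+\mathrm{Span}\{u_k,\,a-x_k\}$, and two basic stepsizes are obtained from the section $\mathcal E_k=\mathcal E\cap\mathcal S_k$.

*Maximal 2-dimensional inside ball.* The stepsize $\gamma_k^{(1)}$ is the largest $\gamma$ for which

$$\mathcal B_k(\gamma):=\{z\in\mathcal S_k:\ \|z-(x_k-\gamma u_k)\|\le\gamma\|u_k\|\}\subset\mathcal E_k.\tag{2.2}$$

*Sequential 2-dimensional projection.* Let $y_k$ be the projection of $a$ on $\mathcal E_k$. The stepsize $\gamma_k^{(2)}$ leads to the line through $a$ and $y_k$:

$$x_k-\gamma_k^{(2)}u_k-a=t_k\,(y_k-a)\quad\text{for some real }t_k.\tag{2.3}$$

This is the stepsize of [3, (5.13)–(5.15)], with $t_k=1/\eta_k$.

The *general hybrid projection algorithm* [3, Algorithm 4] is (2.1) with

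$$\gamma_k=w_1\gamma_k^{(1)}+w_2\gamma_k^{(2)},\qquad w_1,w_2\ge0,\qquad \tau\le w_1+w_2\le1.\tag{2.4}$$

Here $\tau\in(0,1]$ is fixed, while the weights may vary arbitrarily with $k$. These are the conditions (6.2)–(6.4) of [3].

A step is *defined* if $\gamma_k^{(2)}$ exists and the intersection in (2.1) is nonempty. If $w_2=0$, then $\gamma_k^{(2)}$ is not needed and all terms containing $w_2$ are omitted. Section 4 shows that only the first step can fail to be defined.

## 3. Linear Convergence

Lemma 1 estimates the progress of the two basic steps, and Lemma 2 passes this estimate to the hybrid step when $t_k\ge1$. These two lemmas prove the theorem in the setting of [3], where $\eta_k\in(0,1)$. Lemma 3 serves to show that $t_k<1$ is possible only at the starting point, and to cover that case as well.

Translate the coordinates so that $a=0$. This does not change $A$, $\bar\alpha$ or $u_k$. Let $\rho$ and $\lambda$ be the largest and smallest eigenvalues of $A$, and set

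$$d_k=\|x_k\|,\qquad d^*=\|x^*\|,\qquad r=\frac{\sqrt{\lambda\bar\alpha}}{\rho},\qquad \Delta_k=\frac{r}{r+d_k}\,(d_k-d^*).$$

Fix a defined step. Abbreviate $x_k,u_k,y_k,t_k,\gamma_k^{(i)}$ to $x,u,y,t,\gamma^{(i)}$, and write $c(\gamma)=x-\gamma u$. Then (2.3) reads $c(\gamma^{(2)})=ty$.

The identity

$$q(z)-\alpha=2u^T(z-x)+(z-x)^TA(z-x)\tag{3.1}$$

gives the two facts about $\mathcal E$ that we need:

$$u^T(x-z)\ge0\ \ \text{for all }z\in\mathcal E,\qquad\quad \gamma^{(1)}\|u\|\ge r.\tag{3.2}$$

The first is immediate. For the second, the right side of (3.1) is at most $\rho\,(\|z-c(1/\rho)\|^2-\|u/\rho\|^2)$, so $\gamma^{(1)}\ge1/\rho$. Moreover, $\|u\|^2\ge\lambda\,u^TA^{-1}u=\lambda\bar\alpha$.

**Lemma 1** *Let $p$ be the point of $\mathcal B_k(\gamma^{(1)})$ nearest to the origin. Then $c(\gamma^{(1)})=\sigma p$ for some $\sigma>1$, and*

$$\|y\|\le\|p\|\le d_k-\Delta_k.\tag{3.3}$$

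**Proof** The ball has radius $s=\gamma^{(1)}\|u\|\ge r$. The origin lies in $\mathcal S_k$ but outside the ball. Hence $p$ lies between the origin and the center, and $\|p\|=\|c(\gamma^{(1)})\|-s$. Since $p\in\mathcal E_k$, we have $\|y\|\le\|p\|$.

By (3.2), $-u^Tx\le-u^Tx^*\le\|u\|\,d^*$. Therefore

$$\|c(\gamma^{(1)})\|^2\le d_k^2+2sd^*+s^2=(d_k+s)^2-2s(d_k-d^*)\le\Big(d_k+s-\frac{s\,(d_k-d^*)}{d_k+s}\Big)^2.$$

Take square roots, subtract $s$, and use $s/(s+d_k)\ge r/(r+d_k)$. *q.e.d.*

**Lemma 2** *If $t\ge1$ or $w_2=0$, then $d_{k+1}\le d_k-\tau\Delta_k$.*

**Proof** Put $w_0=1-w_1-w_2\in[0,1-\tau]$ and $T=w_0+w_1\sigma+w_2t\ge1$. By (2.4),

$$c(\gamma_k)=w_0\,x+w_1\sigma\,p+w_2t\,y.$$

So $c(\gamma_k)/T$ is a convex combination of $x,p,y\in\mathcal E$, and it lies on $\mathcal L(0,c(\gamma_k))$. Now (2.1), the triangle inequality and (3.3) give

$$d_{k+1}\le\Big\|\frac{c(\gamma_k)}{T}\Big\|\le\frac{w_0}{T}\,d_k+\Big(1-\frac{w_0}{T}\Big)(d_k-\Delta_k)\le d_k-\tau\Delta_k.$$

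*q.e.d.*

**Lemma 3** *If $t<1$, then $u^Tx>0$ and $d_{k+1}^2\le d_k^2-\tau^2r^2$.*

**Proof** Since $y$ is the projection of the origin on $\mathcal E_k$, the halfspace $\mathcal H=\{z:\ y^T(z-y)\ge0\}$ contains $\mu\mathcal E_k$ for all $\mu\ge1$. Thus it contains $c(0)$, $c(\gamma^{(1)})$ and $c(\gamma_k)$. It does not contain $c(\gamma^{(2)})=ty$. Lemma 1 shows that $y\ne x$, so

$$\gamma^{(2)}u^T(x-y)=(x-ty)^T(x-y)=\|x-y\|^2+(1-t)\,y^T(x-y)>0.$$

By (3.2), $\gamma^{(2)}>0$.

Now let $z=c(\gamma)\in\mathcal H$. The convexity of $\mathcal H$ forces $\gamma<\gamma^{(2)}$. It follows that $u^Tz>0$, because

$$(\gamma^{(2)}-\gamma)\,u^Tz=(z-ty)^Tz>(z-y)^Tz=\|z-y\|^2+y^T(z-y)\ge0.$$

Taking $\gamma=0$ gives $u^Tx>0$. Taking $\gamma=\gamma^{(1)}$ gives $\gamma^{(2)}>\gamma^{(1)}$, so $\gamma_k\|u\|\ge\tau r$ by (2.4) and (3.2). Taking $\gamma=\gamma_k$ then gives

$$d_k^2=\|c(\gamma_k)+\gamma_ku\|^2\ge\|c(\gamma_k)\|^2+\tau^2r^2\ge d_{k+1}^2+\tau^2r^2.$$

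*q.e.d.*

The main theorem follows.

**Theorem 4** *Run the algorithm (2.1), (2.4) from any $x_0\in\Omega(\mathcal E)$. There is a constant $\delta\in(0,1)$, depending only on $\mathcal E$, $a$ and $\tau$, such that every defined step from a point $x_k\neq x^*$ satisfies*

$$\frac{\|x_{k+1}-a\|-\|x^*-a\|}{\|x_k-a\|-\|x^*-a\|}\le1-\delta.\tag{3.4}$$

*For all $k\ge1$, and also for $k=0$ if $u_0^T(a-x_0)\ge0$, this ratio is at most*

$$1-\frac{\tau r}{r+\|x_k-a\|}.\tag{3.5}$$

**Proof** Keep $a=0$. If $t\ge1$ or $w_2=0$, Lemma 2 gives the bound (3.5).

Otherwise Lemma 3 gives $u^Tx>0$, so $(1-\varepsilon)x\in\mathcal E$ for small $\varepsilon>0$ by (3.1). No point produced by (2.1) has this property. Hence $k=0$ and $u_0^T(a-x_0)<0$. In this case Lemma 3 also gives

$$d_0-d_1\ge\frac{\tau^2r^2}{2d_0}\ge\frac{\tau^2r^2}{2d_0^2}\,(d_0-d^*).$$

With $d_{\max}=\max_{z\in\mathcal E}\|z-a\|$, we obtain (3.4) in both cases for

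$$\delta=\min\Big\{\frac{\tau r}{r+d_{\max}},\ \frac{\tau^2r^2}{2d_{\max}^2}\Big\}.$$

*q.e.d.*

Lemmas 5 and 6 of [3] assume $u_k^T(a-x_k)\ge0$, so (3.5) holds on every step that they cover. The quantity $c_4$ of [3] equals $1/r$. Thus the relative decrease guaranteed by [3, (7.39)] is at most

$$\frac{\tau}{(1+d^*/r)(1+d_{\max}/r)},$$

whereas (3.5) guarantees $\tau/(1+d_k/r)$. As $k\to\infty$, the latter tends to $\tau/(1+d^*/r)$. This improves on the asymptotic value $\tau/(1+d^*/r)^2$ in [3, (7.40)].

## 4. Discussion

Theorem 4 covers the same special cases as [3, Theorem 7]. Algorithms 1–3 of [3] use the weights $(1,0)$ or $(0,1)$ at each step. The Lin–Han algorithm uses $\tau'\le\gamma_k\le1/\rho$ for a fixed $\tau'>0$. Putting $z=c(2\gamma^{(1)})\in\mathcal E$ in (3.1) shows that $\gamma^{(1)}\le1/\lambda$. So that algorithm satisfies (2.4) with $w_2=0$ and $\tau=\tau'\lambda$. In every case the iterates converge R-linearly, since the optimality of $x^*$ gives $\|x_k-x^*\|^2\le d_k^2-(d^*)^2$.

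The requirement that a step be defined can matter only at $k=0$. To see this, keep $a=0$ and let $x\ne x^*$ satisfy $u^Tx\le0$, as every later iterate does. If (2.3) had no solution, the normal line at $x$ would be parallel to the line through $0$ and $y$, so that $y=-\beta u$. Here $\beta>0$, because $y^Tx\ge\|y\|^2>0$. Since $y\ne x$, (3.1) would then give the contradiction

$$0\le y^T(x-y)=-\beta\,u^T(x-y)<0.$$

Thus $\gamma^{(2)}$ exists. The proof of $u^Tx>0$ in Lemma 3 does not involve $x_{k+1}$, so $t\ge1$. The proof of Lemma 2 then exhibits a point of the intersection in (2.1).

Finally, Section 3 uses the quadratic $q$ only to obtain (3.2) and the inclusion $(1-\varepsilon)x\in\mathcal E$ when $u^Tx>0$. Both follow from convexity and an inside tangent ball of radius $r$. Theorem 4 therefore holds, with the same proof, for any compact convex set in which every boundary point belongs to a ball of a fixed radius $r>0$ contained in the set. One takes $u_k$ to be an outward normal at $x_k$.

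## References

[1] A. Auslender, R. Shefi, and M. Teboulle, A moving balls approximation method for a class of smooth constrained minimization problems, *SIAM Journal on Optimization*, 20 (2010), pp. 3232–3259.

[2] A. Barbara and J.-P. Crouzeix, Concave gauge functions and applications, *Zeitschrift für Operations Research*, 40 (1994), pp. 43–74.

[3] Y.-H. Dai, Fast algorithms for projection on an ellipsoid, Numerical Analysis Report NA/220, University of Dundee, 2004. Also *SIAM Journal on Optimization*, 16 (2006), pp. 986–1006. Statement and equation numbers refer to the report.

[4] M. Frank and P. Wolfe, An algorithm for quadratic programming, *Naval Research Logistics Quarterly*, 3 (1956), pp. 95–110.

[5] E. G. Gilbert, An iterative procedure for computing the minimum of a quadratic form on a convex set, *SIAM Journal on Control*, 4 (1966), pp. 61–80.

[6] A. Lin and S.-P. Han, Projection on an ellipsoid, Research report, Department of Mathematical Sciences, The Johns Hopkins University, 2001. Cited here as described in [3].

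[7] N. Liu and B. Grimmer, Gauges and accelerated optimization over smooth and/or strongly convex sets, arXiv:2303.05037, 2023.

[8] S. Pokutta, Smoothness of the feasible set does not accelerate linear-oracle methods, arXiv:2611.39621, 2026.
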